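\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\Var}{{\rm Var}}

\title{A Large Dimensional Analysis of\\ Least Squares Support Vector Machines\\
with Unbounded Penalty Factor and Polynomial Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao and Couillet showed that the decision function of a kernel least squares support vector machine (LS-SVM), trained on a two-class Gaussian mixture, is asymptotically normal when the sample size $n$ is proportional to the dimension $p$ and the penalty factor $\gamma$ is fixed. We determine its law for every $\gamma$ from a constant up to interpolation, for every $n$ from $p$ up to any power of $p$, and for log-concave classes with unequal covariances. Given the training set, the decision function behaves as a deterministic function of the test point plus an independent Gaussian noise, with an error of order $p^{-1/2+\eta}$ for any $\eta>0$. For Gaussian classes two sharp thresholds appear. The earlier formulas remain valid while $\gamma=o(p)$. A normal law, with new explicit mean and variance, remains valid while $\min(n,\gamma)=o(p^2)$. Beyond this point we compute the limit for nearly isotropic classes at every polynomial order. In particular, on balanced classes the interpolating LS-SVM can reach the oracle error for $p^2\ll n\ll p^3$ and lose it again for $p^3\ll n\ll p^4$.
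\end{abstract}

\section{Introduction}

The least squares support vector machine \cite{suykens} is a kernel classifier whose training amounts to solving a linear system. Its error rate is nevertheless hard to predict, since the matrix of that system is a nonlinear function of all the data. Using the linearization of kernel matrices from \cite{elkaroui,cbg}, Liao and Couillet \cite[Theorem~2]{lc} proved that for a two-class Gaussian mixture the decision function is asymptotically normal, and they computed its mean and variance. They assume that $p/n$ converges and that the penalty factor $\gamma$ is constant. The ridge $n/\gamma$ then dominates the informative part of the kernel matrix, the inverse can be expanded in a series, and $\gamma$ drops out of the error rate. They leave open what happens when $\gamma$ grows with $n$ and $p$.

Much has been learned since then about neighboring problems. For $n\asymp p$, linear classifiers on Gaussian mixtures are understood at all ridge levels \cite{dw,loureiro}, and smooth kernels are known to act as linear methods with an additional implicit ridge \cite{lr,elkhalil,refinetti}. For larger $n$, the squared error of kernel regression has been computed on the sphere \cite{gmmm,xiao}, for anisotropic inputs \cite{pwz,rizzi}, and under abstract concentration hypotheses on the features \cite{ms}. The squared error, however, does not determine the misclassification rate, which depends on the whole law of the decision function.

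The works closest to ours concern this law. Mai and Liao \cite{ml} showed that it need not be normal for linear classifiers on non-Gaussian factor mixtures. Yaakoubi, Louart, Tiomoko and Liao \cite{yltl} described the score of a linear predictor as a deterministic projection of the test point plus independent Gaussian noise. They treat general losses, but assume the asymptotic normality of the minimizer and rely on a heuristic extension of the Gaussian min-max theorem. Wen, Hu, Lu, Fan and Misiakiewicz \cite{wen} proved that non-Gaussian components survive for random features with isotropic Gaussian inputs and $n\asymp p^2$, again for general losses, and they announced an extension to higher orders. The form of the law that we obtain is thus anticipated by these works. To our knowledge it has not been established for kernel machines on mixtures with general unequal covariances.

Our main result gives the law of the LS-SVM decision function, conditionally on the training set and with a rate. It keeps the conditions of \cite{lc} on the means and covariances, and it allows any $\gamma$ bounded away from zero (including $\gamma=\infty$), any polynomial sample size, and any log-concave classes. We then evaluate this law. For Gaussian classes it is normal, with closed-form parameters, whenever $\min(n,\gamma)=o(p^2)$, and the formulas of \cite{lc} are the case $\gamma=o(p)$. Neither range can be enlarged.

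The proof does not linearize the kernel matrix. It uses the fact that, up to a negligible part, the infinite dimensional feature map is Lipschitz with a constant of order nearly $p^{-1/2}$. Its quadratic forms therefore concentrate at a rate that does not involve $n$. The use of Lipschitz concentration in random matrix theory follows Louart and Couillet \cite{louart}, and our fixed point system is the feature space version of those in \cite{bgc,louart}. We combine these with leave-one-out identities, as in \cite{ebbly}, and with a form of Stein's method in the spirit of \cite{chatterjee}.

Section~\ref{sec:problem} recalls the method and Section~\ref{sec:main} states the main results. Section~\ref{sec:special} discusses the role of $\gamma$ and the non-Gaussian regime, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Supplementary Material.

\medskip
\emph{Notations}: We use matrix notation in Hilbert spaces as well, so $h^\T z$ is an inner product and $zz^\T$ has rank one. For operators, $\|\cdot\|$ is the operator norm and $\le$ is the semidefinite order. The symbols $\lesssim$ and $\asymp$ hide constant factors, and $A\ll B$ means $A/B\to0$. We write $G$ for a standard normal variable independent of everything else, and $\mathsf{Q}(t)={\rm P}(G>t)$. Limits are taken as $p\to\infty$.

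\section{Problem statement}\label{sec:problem}

We observe independent vectors $x_1,\ldots,x_n\in\mathbb{R}^p$. For $a\in\{1,2\}$, exactly $n_a=c_an$ of them come from class $\cC_a$ and carry the label $y_i=\ell_a:=(-1)^a$. Let $\varphi$ be a feature map with $\varphi(x)^\T\varphi(x')=f(\|x-x'\|^2/p)$. The LS-SVM decision function is $g(x)=w^\T\varphi(x)+w_0$, where $(w,w_0)$ minimizes
\[
\|w\|^2+\frac{\gamma}{n}\sum_{i=1}^n\big(y_i-w^\T\varphi(x_i)-w_0\big)^2 .
\]
Put $\lambda=n/\gamma$ and $K=\{f(\|x_i-x_j\|^2/p)\}_{i,j}$. Then $w=\sum_i\alpha_i\varphi(x_i)$, where
\begin{equation}\label{eq:kkt}
(K+\lambda I)\alpha+w_0\mathbf{1}_n=y,\qquad \mathbf{1}_n^\T\alpha=0 .
\end{equation}
The case $\gamma=\infty$ means $\lambda=0$ in \eqref{eq:kkt}; we shall see that $K$ is invertible with high probability. A test point $x$ is classified by comparing $g(x)$ with a threshold. We write $\E_a$ for the expectation over $x\in\cC_a$ and $G$, the training set being held fixed.

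\section{Main results}\label{sec:main}

\subsection{Model and assumptions}

Class $\cC_a$ has mean $\mu_a$ and covariance $C_a$. Set
\[
\mu=\mu_2-\mu_1,\qquad \Delta=C_2-C_1,\qquad \tau=\tfrac2p\tr(c_1C_1+c_2C_2).
\]

\begin{assumption}[Growth Rate]\label{as:growth}
Both classes have log-concave laws. For some fixed integer $L$:
\begin{itemize}
\item $p/L\le n\le p^L$, $c_a\ge1/L$ and $\gamma\in[1/L,\infty]$;
\item $\|\mu\|\le L$, $\|C_a\|\le L$, $|\tr\Delta|\le L\sqrt p$ and $\tau\ge1/L$.
\end{itemize}
\end{assumption}

The second line is the condition of \cite{lc}. The covariances need not commute or be invertible, and the coordinates need not be independent in any basis.

\begin{assumption}[Kernel Function]\label{as:kernel}
$f(t)=\int e^{-\omega t}\nu(d\omega)$ for a fixed probability measure $\nu$ on $[0,\infty)$ that is not concentrated at $0$.
\end{assumption}

By Schoenberg's theorem \cite{schoenberg}, these are all the continuous nonconstant functions with $f(0)=1$ for which a feature map exists in every dimension. They include the Gaussian, Laplace and Mat\'ern kernels. The normalization $f(0)=1$ only rescales $\gamma$.

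\subsection{Asymptotic behavior of the decision function}

Let $m_a$ and $\Sigma_a$ be the mean and covariance of $\varphi(x)$ in class $\cC_a$, and let $d=m_2-m_1$. Let $(\kappa_1,\kappa_2)$ be the unique positive solution (see Lemma~\ref{lem:fixed}) of
\begin{equation}\label{eq:fixed}
\kappa_a=\lambda+\tr\Sigma_a\bar Q,\qquad \bar Q=(I+\gamma_1\Sigma_1+\gamma_2\Sigma_2)^{-1},\qquad \gamma_a=\frac{n_a}{\kappa_a}.
\end{equation}
The $\gamma_a$ are effective penalty factors, of order $\min(n,\gamma)$. Define $\bar g=w^\T\varphi+w_0$ by minimizing the population criterion
\begin{equation}\label{eq:pop}
\|w\|^2+\sum_a\gamma_a\,\E_a\big(\ell_a-w^\T\varphi(x)-w_0\big)^2 .
\end{equation}
In terms of $\rho_a=\ell_a-w^\T m_a-w_0$, this is $w^\T\bar Q^{-1}w+\sum_a\gamma_a\rho_a^2$ under the constraint $\rho_2-\rho_1+w^\T d=2$. Hence, for either value of $a$,
\begin{equation}\label{eq:gbar}
\bar g(x)=\ell_a\Big(1-\frac{\theta}{\gamma_a}\Big)+\theta\,d^\T\bar Q\,(\varphi(x)-m_a),\qquad
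\theta=\frac{2}{\gamma_1^{-1}+\gamma_2^{-1}+\fD},\qquad \fD=d^\T\bar Qd .
\end{equation}
Finally, define $\sigma_1^2,\sigma_2^2$ by the linear system
\begin{equation}\label{eq:sigma}
\sigma_a^2=\sum_bT_{ab}(\cR_b+\sigma_b^2),\qquad T_{ab}=\frac{n_b}{\kappa_b^2}\tr\Sigma_a\bar Q\Sigma_b\bar Q,\qquad \cR_b=\E_b(\ell_b-\bar g(x))^2 .
\end{equation}
We measure $g$ in units of
\[
s=\min(1,\gamma/p),
\]
which in the setting of \cite{lc} is the order $n^{-1}$ of its fluctuations.

\begin{theorem}[Asymptotic Law]\label{thm:law}
Let Assumptions~\ref{as:growth} and~\ref{as:kernel} hold. Let $\Psi:\mathbb{R}^p\times\mathbb{R}\to\mathbb{R}$ be a deterministic measurable function which, together with its first three derivatives in the second argument, is bounded by $1$. For every $\eta>0$ and $a\in\{1,2\}$, with probability tending to one,
\[
\left|\E_a\Psi\Big(x,\frac{g(x)}{s}\Big)-\E_a\Psi\Big(x,\frac{\bar g(x)+\sigma_aG}{s}\Big)\right|\le p^{-1/2+\eta}.
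\]
\end{theorem}

Since $\Psi$ may depend on $x$, the noise $g-\bar g$ is asymptotically independent of any statistic of $x$ chosen in advance. The proof is in Appendix~\ref{app:law}.

We now evaluate this law for Gaussian classes. Put $f_1=-2f'(\tau)$, $f_2=f''(\tau)$ and $\beta=f(0)-f(\tau)+\tau f'(\tau)$, all of which are positive. Let $(\tilde\kappa_1,\tilde\kappa_2)$ be the unique positive solution of
\begin{equation}\label{eq:fixed2}
\tilde\kappa_a=\lambda+\beta+\frac{f_1}{p}\tr C_aM,\qquad M=\Big(I_p+\frac{f_1}{p}\sum_b\tilde\gamma_bC_b\Big)^{-1},\qquad\tilde\gamma_a=\frac{n_a}{\tilde\kappa_a}.
\end{equation}
With $q=(1+2f_2p^{-2}\sum_b\tilde\gamma_b\tr C_b^2)^{-1}$, set
\begin{align*}
\tilde\fD&=\frac{f_1}{p}\mu^\T M\mu+\frac{f_2q}{p^2}(\tr\Delta)^2+\frac{2f_2}{p^2}\tr\Delta^2,\\
V_a&=\frac{2f_2^2q^2}{p^4}(\tr\Delta)^2\tr C_a^2+\frac{f_1^2}{p^2}\mu^\T MC_aM\mu+\frac{f_1^2}{p^2}\sum_b\frac{\tr C_aMC_bM}{n_b},\\
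\tilde T_{ab}&=\frac{n_bf_1^2}{\tilde\kappa_b^2p^2}\tr C_aMC_bM,\qquad
\tilde\theta=\frac{2}{\tilde\gamma_1^{-1}+\tilde\gamma_2^{-1}+\tilde\fD}.
\end{align*}

\begin{theorem}[Gaussian Approximation]\label{thm:gauss}
Let Assumptions~\ref{as:growth} and~\ref{as:kernel} hold, let both classes be Gaussian, and suppose that $\min(n,\gamma)=o(p^2)$. Define
\[
{\rm E}_a=\ell_a\Big(1-\frac{\tilde\theta}{\tilde\gamma_a}\Big),\qquad
\begin{pmatrix}\Var_1\\ \Var_2\end{pmatrix}=\tilde\theta^2(I_2-\tilde T)^{-1}\begin{pmatrix}V_1\\V_2\end{pmatrix}.
\]
For $x\in\cC_a$, the bounded Lipschitz distance between $\mathcal{N}(0,\Var_a/s^2)$ and the law of $(g(x)-{\rm E}_a)/s$ given the training set tends to zero in probability.
\end{theorem}

The proof, in Appendix~\ref{app:gauss}, also shows that $\Var_a\lesssim s^2$. The error rate follows.

\begin{corollary}[Asymptotic Error Rate]\label{cor:error}
In the setting of Theorem~\ref{thm:gauss}, suppose that $\Var_a\gtrsim s^2$. Then, in probability,
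\[
\sup_{\xi\in\mathbb{R}}\left|{\rm P}\big(g(x)>\xi\mid x\in\cC_a,\ x_1,\ldots,x_n\big)-\mathsf{Q}\Big(\frac{\xi-{\rm E}_a}{\sqrt{\Var_a}}\Big)\right|\to0 .
\]
\end{corollary}

The variance condition is automatic when $n=O(p)$. In that case $\tilde\theta\asymp ps$ and $M^{-1}$ is bounded, so the last term of $V_a$ is of order $p^{-2}$.

\section{Special cases and further discussions}\label{sec:special}

\subsection{The role of the penalty factor}

Let $\fD^0$ and $V_a^0$ be the values of $\tilde\fD$ and $V_a$ at $M=I_p$ and $q=1$. In this notation, the parameters found in \cite[Theorem~2]{lc} are
\[
{\rm E}^0_1=c_2-c_1-2c_1c_2^2\gamma\fD^0,\qquad {\rm E}^0_2=c_2-c_1+2c_1^2c_2\gamma\fD^0,\qquad \Var_a^0=4c_1^2c_2^2\gamma^2V_a^0 .
\]

\begin{corollary}[Range of the Fixed Penalty Formulas]\label{cor:range}
In the setting of Theorem~\ref{thm:gauss}, if $\gamma=o(p)$ then ${\rm E}_a={\rm E}_a^0+o(s)$ and $\Var_a=\Var_a^0+o(s^2)$. If $\gamma\gtrsim p$ and $\|\mu\|\gtrsim1$, then $({\rm E}_2^0-{\rm E}_1^0)-({\rm E}_2-{\rm E}_1)\gtrsim1$.
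\end{corollary}

\begin{IEEEproof}
If $\gamma=o(p)$, then $s\to0$, $\lambda\gtrsim1/s$, $\|M-I_p\|\to0$, $q\to1$, $\tilde T\to0$ and $\tilde\kappa_1-\tilde\kappa_2\to0$. Thus $\tilde\gamma_a=c_a\gamma'(1+o(s))$ with $\gamma'=n/\tilde\kappa_1\sim\gamma$, and it remains to expand $\tilde\theta$ to first order in $\gamma'\tilde\fD=\gamma\fD^0+o(s)$. For the second claim, let $X=c_1c_2\gamma\fD^0\gtrsim1$. Since $\tilde\gamma_a\le c_a\gamma$ and $\tilde\fD\le\fD^0$, we have ${\rm E}_2-{\rm E}_1=\tilde\theta\tilde\fD\le2X/(1+X)$, whereas ${\rm E}_2^0-{\rm E}_1^0=2X$.
\end{IEEEproof}

\begin{remark}[Significance of $\gamma$]
A large penalty factor can improve the classifier substantially. In Theorem~\ref{thm:gauss}, take $n\gg p$, $\|\mu\|\asymp1$ and $\|C_a^{-1}\|=O(1)$.

If $C_1=C_2=C$, then $({\rm E}_2-{\rm E}_1)^2/\Var_a\sim(\mu^\T M\mu)^2/\mu^\T MCM\mu$. This ratio is asymptotic to $\|\mu\|^4/\mu^\T C\mu$ for $\gamma\ll p$, and to the oracle value $\mu^\T C^{-1}\mu$ for $\gamma\gg p$.

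If instead $\tr\Delta^2\asymp p$, then for $\gamma\ll p$ the error stays bounded away from zero for all admissible $n$, because ${\rm E}_2-{\rm E}_1\lesssim s\asymp\sqrt{\Var_a}$. For $\gamma\gg p$ we have $\tilde\gamma_a\tilde\fD\to\infty$. As $V_a\le\tilde\fD/\tilde\gamma_a+\sum_b\tilde T_{ab}/\tilde\gamma_b^2$, it follows that ${\rm E}_a\to\ell_a$ and $\Var_a\to0$, so the error vanishes. For such classes, the error floor at large $n$ noted in \cite{lc} is caused by keeping $\gamma$ fixed.
\end{remark}

\subsection{Beyond the Gaussian regime}

Theorem~\ref{thm:law} still applies when $\min(n,\gamma)\gtrsim p^2$. We make it explicit in a model where the oracle error is neither $0$ nor $1/2$.

\begin{assumption}[Nearly Isotropic Classes]\label{as:iso}
The classes are $\mathcal{N}(0,I_p)$ and $\mathcal{N}(v_1e,I_p+2v_2B)$, and $c_a\to\bar c_a$. Here $v=(v_1,v_2)\ne0$ is fixed with $v_1,v_2\ge0$, $e$ is a unit vector, and $B$ is symmetric with $\tr B=0$, $\tr B^2=1/2$ and $\|B\|\to0$.
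\end{assumption}

The statistic $W=(W_1,W_2)=(e^\T x,\,x^\T Bx)$ converges in law to $W^{(1)}\sim\mathcal{N}(0,I_2)$ in class $\cC_1$ and to $W^{(2)}\sim\mathcal{N}(v,I_2)$ in class $\cC_2$. Let $a_l=(-2)^lf^{(l)}(2)/l!$, so that $a_l>0$ and $\sum_{l\ge0}a_l=1$. Given an integer $k\ge1$, define $\kappa_*>0$, $\vartheta$ and $T_*$ by
\begin{equation}\label{eq:fixed3}
\kappa_*=\lambda+\sum_{l>k}a_l+\frac{a_k}{1+\vartheta},\qquad \vartheta=\frac{k!\,a_k\,n}{\kappa_*p^k},\qquad T_*=\frac{a_k\vartheta}{\kappa_*(1+\vartheta)^2}.
\end{equation}
The solution is unique, since the right side of the first equation divided by $\kappa_*$ is decreasing in $\kappa_*$. Let $H_i$ be the monic Hermite polynomials.

\begin{theorem}[Polynomial Limit]\label{thm:poly}
Let Assumptions~\ref{as:growth}--\ref{as:iso} hold, with $p^k\lesssim\min(n,\gamma)\ll p^{k+1}$. Suppose, as is always true along a subsequence, that $\vartheta\to\bar\vartheta\in(0,\infty]$ and $T_*\to\bar T\in[0,1)$. Among polynomials $P(W)=\sum_{i+2j\le k}P_{ij}H_i(W_1)H_j(W_2)$, let $P^*$ minimize
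\[
\cR(P)+\frac1{\bar\vartheta}\sum_{i+2j=k}i!\,j!\,P_{ij}^2,\qquad\text{where}\quad \cR(P)=\sum_a\bar c_a\,\E\big(\ell_a-P(W^{(a)})\big)^2 .
\]
For $x\in\cC_a$, the law of $g(x)$ given the training set converges weakly, in probability, to that of
\[
P^*(W^{(a)})+\sigma G,\qquad\sigma^2=\frac{\bar T}{1-\bar T}\,\cR(P^*).
\]
\end{theorem}

The proof is in Appendix~\ref{app:poly}. The growth of the degree with $k$ is the staircase known for regression on the sphere \cite{gmmm,xiao}. For classification it has the following consequences.

\begin{corollary}[Loss of Normality and of Optimality]\label{cor:poly}
In the setting of Theorem~\ref{thm:poly}:
\begin{enumerate}
\item If $k=2$, $v_2=0$ and $\bar c_1\ne\bar c_2$, the limit is not normal. Thus $o(p^2)$ cannot be replaced by $O(p^2)$ in Theorem~\ref{thm:gauss}.
\item Let $\bar c_1=\bar c_2$, $v_1v_2>0$ and $\min(n,\gamma)\gg p^k$. The error of the rule ${\rm sign}\,g(x)$ tends to $\mathsf{Q}(v_1/2)$ if $k=1$, to the oracle error $\mathsf{Q}(\|v\|/2)$ if $k=2$, and to a value strictly above the oracle error if $k=3$.
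\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Let $y$ be the label and $N\sim\mathcal{N}(0,I_2)$ the noise in the limiting mixture.

1) By symmetry $P^*$ does not involve $W_2$. If $P^*_{20}=0$, then $P^*$ is the best affine fit and its residual is orthogonal to all quadratic polynomials in $W_1$. With $y_0=(y-\E y)/2$, this residual is a positive multiple of $y_0-v_1\bar c_1\bar c_2N_1$. But
\[
\E\big[(y_0-v_1\bar c_1\bar c_2N_1)(v_1y_0+N_1)^2\big]=v_1^2\bar c_1\bar c_2(\bar c_1-\bar c_2)\ne0 .
\]
So $P^*$ has degree exactly two, and the limit has a nonzero third cumulant.

2) Here $\bar\vartheta=\infty$ and $\sigma=0$. By symmetry $P^*$ is odd in $X=W-v/2=yv/2+N$. It is therefore the least squares fit of $y$ on $X_1$ if $k=1$, on $(X_1,X_2)$ if $k=2$, and on $(X_1,X_2,X_1^3)$ if $k=3$. The first fit is a positive multiple of $X_1$. The second is a positive multiple of $v^\T X$, which is the limiting log-likelihood ratio by \eqref{eq:lr}. Its residual is proportional to $y-v^\T N/2$, and $\E[(y-v^\T N/2)X_1^3]=-v_1^3/4\ne0$. So the third fit has a nonzero cubic term and does not vanish identically on the line $v^\T X=0$. Its sign then differs from that of $v^\T X$ on a set of positive measure.
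\end{IEEEproof}

In the second case, the interpolating LS-SVM is asymptotically optimal with $n=p^{2.5}$ samples and is strictly worse with $n=p^{3.5}$ samples. Choosing $p^2\ll\gamma\ll p^3$ restores optimality for every polynomial $n\gg p^2$.

\section{Concluding remarks}\label{sec:conclusion}

For large dimensional data, LS-SVM behaves as a population problem with effective penalty factors of order $\min(n,\gamma)$, perturbed by Gaussian noise. For Gaussian classes, $\gamma$ starts to matter when this order reaches $p$, and normality can fail when it reaches $p^2$.

Our analysis requires a feature map. It does not cover the indefinite kernels, such as those with $f'(\tau)>0$, to which the expansion of \cite{lc} also applies when $\gamma$ is fixed. For $\min(n,\gamma)\gtrsim p^2$ and general covariances, the law is given by \eqref{eq:fixed}--\eqref{eq:sigma}, but we have reduced it to a finite dimensional problem only under Assumption~\ref{as:iso}. Finding such a reduction in general, and treating the hinge loss, are natural next steps.

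\clearpage
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}
\appendices

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

The kernel is translation invariant, so we take $\mu_1=0$. Set
\[
\epsilon=p^{-1/2},\qquad \Lambda=1+\lambda,\qquad \Gamma=n/\Lambda,\qquad \delta=(p+\Gamma)^{-1}.
\]
Since $n\gtrsim p$, we have the following relations, which are used throughout:
\begin{equation}\label{eq:scales}
\Gamma\asymp\min(n,\gamma),\qquad \Gamma\delta\asymp s,\qquad \Lambda^{-1}\lesssim s,\qquad \frac{\sqrt\delta}{\Lambda}\lesssim\frac{s}{\sqrt n},\qquad n^{-1/2}\lesssim\epsilon .
\end{equation}
For a deterministic $Y\ge p^{-C}$, we write $X\prec Y$ or $X=O_\prec(Y)$ if $\|X\|_{L^j}\le C_{j,\eta}\,p^\eta Y$ for all $j\ge1$ and $\eta>0$. We write $X=O_2(Y)$ if this is claimed for $j=2$ only. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(p^{-j})$ for all $j$. When $|X|\le p^C$, the relation $X\prec Y$ means that $|X|\le p^\eta Y$ w.o.p.\ for each $\eta$. It is stable under sums, products, conditional expectations and maxima over polynomially many indices.

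We use three published results.
\begin{itemize}
\item[(P1)] A log-concave vector in $\mathbb{R}^p$ with covariance $C_a$ satisfies $\Var\, F\le C\|C_a\|\log p\;\E\|\nabla F\|^2$ \cite{klartag}. A Poincar\'e inequality implies exponential concentration \cite{gm}, so here $F-\E F\prec1$ for every $1$-Lipschitz $F$.
\item[(P2)] Under a log-concave law, a polynomial $F$ of degree at most $D$ satisfies $\|F\|_{L^j}\le C_{D,j}\|F\|_{L^2}$ \cite{cw}.
\item[(P3)] Let $X_i$ be independent centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le U$, and let $V=\sum_i\E X_i^2$ satisfy $\|V\|\le v$. If $t^2\ge v+Ut/3$, then ${\rm P}(\|\sum_iX_i\|>t)\le14\frac{\tr V}{\|V\|}\exp\big(-\frac{t^2/2}{v+Ut/3}\big)$ \cite[Theorem~3.1 and Section~3.2]{minsker}.
\end{itemize}

For a test point $x\in\cC_a$, put $z=\varphi(x)-m_a$. Whenever a training index $i$ appears, $b$ denotes the class of $x_i$. Put $z_i=\varphi(x_i)-m_b$ and $Z=[z_1,\ldots,z_n]$. Note that $\|z\|\le2$ and $\tr\Sigma_a\le1$.

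\subsection{The feature map}

Write $u=x/\sqrt p$ and $r=\|u\|^2$. We may take
\begin{equation}\label{eq:feature}
\varphi(x)=\bigoplus_{l\ge0}\varphi_l(x),\qquad \varphi_l(x)=A_l(r)\otimes u^{\otimes l},\qquad A_l(r)=\Big[\omega\mapsto\sqrt{\tfrac{(2\omega)^l}{l!}}\,e^{-\omega r}\Big]\in L^2(\nu).
\end{equation}
Let $x,x'$ be independent, from either class. Then $\E r=\tau/2+O(\epsilon)$ and $\E(u^\T u')^2=O(\epsilon^2)$, so (P1) and (P2) give
\begin{equation}\label{eq:geom}
r-\tau/2\prec\epsilon,\qquad u^\T u'\prec\epsilon,\qquad \|x-x'\|^2/p-\tau\prec\epsilon .
\end{equation}
For any orthogonal projection $\Pi$ and $x,x'$ from the same class,
\begin{equation}\label{eq:hs}
\|\E\,\Pi\varphi\varphi^\T\Pi\|\le\|\E\,\Pi\varphi\varphi^\T\Pi\|_{\rm HS}=\|\varphi(x)^\T\Pi\varphi(x')\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem:feature}
\begin{enumerate}
\item[(i)] $\|\Sigma_a\|\prec\epsilon^2$ and $\|d\|\prec\epsilon$.
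\item[(ii)] For all $j,j'$ and all deterministic $h$, $\|h^\T z\|_{L^j}\le C_{j,j'}(\|\Sigma_a^{1/2}h\|+p^{-j'}\|h\|)$.
\item[(iii)] If $A$ is independent of $x$, $\|A\|_{\rm HS}\le p^C$ and $\|A\|\prec Y$, then $z^\T Az-\tr\Sigma_aA\prec\epsilon Y$. Also $\|z\|^2-\tr\Sigma_a\prec\epsilon$.
\item[(iv)] There are a constant $\beta_0\in(0,1)$ and a projection $\Pi$ with $\|\Pi\Sigma_a\Pi\|=o(1/n)$ and $\E\|\Pi z\|^2\ge2\beta_0$. Moreover $K\ge\beta_0I$ and $Z^\T Z\ge\beta_0I$ w.o.p.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Split $\varphi=\varphi_-\oplus\varphi_+$, and likewise $z$, according to whether $\omega\le\log^2p$ or not. Since $2(1-e^{-t})\le2t$, the map $\varphi_-$ is $\sqrt2\,\epsilon\log p$-Lipschitz. The kernel of $\varphi_+$ is at most $\exp(-\|x-x'\|^2\log^2p/p)$. By \eqref{eq:geom} and \eqref{eq:hs}, the covariance of $\varphi_+$ thus has norm $O(p^{-j})$ for every $j$. Let $f_{[D]}$ be the Taylor polynomial of $f$ at $\tau$ of degree $D$. As $f$ is bounded and its derivatives are bounded on $[\tau/2,\infty)$,
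\begin{equation}\label{eq:taylor}
|f(t)-f_{[D]}(t)|\le C_D|t-\tau|^{D+1}\qquad(t\ge0).
\end{equation}

(i) The bound on $\Sigma_a$ follows from (P1) applied to $h^\T\varphi_-$. Next, $\|d\|^2=m_1^\T m_1+m_2^\T m_2-2m_1^\T m_2$, and each term is an expectation of $f(\|x-x'\|^2/p)$. Apply \eqref{eq:taylor} with $D=1$. The affine part contributes $f_1\|\mu\|^2/p$ and the remainder is $O_\prec(\epsilon^2)$.

(ii) Let $\|h\|=1$ and $F=h^\T z$, so $|F|\le2$. Let $\mathsf P$ be the orthogonal projection of $L^2(\cC_a)$ on the polynomials of degree at most $2D$. The kernel $f_{[D]}(\|x-x'\|^2/p)$ is such a polynomial in $x$, so $I-\mathsf P$ annihilates its integral operator. The map $h\mapsto(I-\mathsf P)h^\T\varphi$, multiplied by its adjoint, is the integral operator of the kernel $f$ compressed by $I-\mathsf P$. By \eqref{eq:geom} and \eqref{eq:taylor}, $F_0=(I-\mathsf P)F$ therefore satisfies $\|F_0\|_{L^2}^2\prec\epsilon^{D+1}$. By (P2), $\|\mathsf PF\|_{L^j}\le C_{D,j}\|\Sigma_a^{1/2}h\|$, and in particular all moments of $F_0$ are bounded. Now use $\E|F_0|^j\le\|F_0\|_{L^2}\|F_0\|_{L^{2j-2}}^{j-1}$ for $j\ge2$, and choose $D$ large.

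(iii) Condition on $A$. The variables $\|Az_+\|$ and $\|A^\T z_+\|$ are at most $2p^C$ and have second moments $O(p^{-j})$ for all $j$. So we may replace $z$ by $z_-$. The function $z_-^\T Az_-$ is $C\|A\|\epsilon\log p$-Lipschitz in $x$, and (P1) applies. For the last claim, $\|z\|^2=1-\|m_a\|^2-2m_a^\T z$, and $m_a^\T z\prec\epsilon$ by (i) and (ii).

(iv) Let $\Pi$ project on the component $l=4L+8$ of \eqref{eq:feature}. Its kernel is $(-2)^lf^{(l)}(r+r')(u^\T u')^l/l!$, which is bounded by $1$ and is $O_\prec(p^{-2L-4})$. By \eqref{eq:hs}, $\|\Pi\Sigma_a\Pi\|$ and $\|\Pi m_a\|^2$ are $O_\prec(p^{-2L-4})$ too. On the other hand, $\|\Pi\varphi(x)\|^2=\int(2\omega r)^le^{-2\omega r}\nu(d\omega)/l!$ is at least a constant $3\beta_0>0$ when $r\in[\tau/4,\tau]$, which holds w.o.p. Hence the Gram matrices of the $\Pi\varphi(x_i)$ and of the $\Pi z_i$ have, w.o.p., diagonal entries at least $2\beta_0$ and off-diagonal entries $o(1/n)$. They are lower bounds for $K$ and $Z^\T Z$.
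\end{IEEEproof}

\subsection{The fixed point}

For $\chi\in(0,\infty)^2$ put $\bar Q(\chi)=(I+\sum_an_a\Sigma_a/\chi_a)^{-1}$ and $\Phi_a(\chi)=\lambda+\tr\Sigma_a\bar Q(\chi)$. Let $\mathcal B=[\lambda+\beta_0,\lambda+1]^2$. The constant $\beta_0$ may be decreased whenever convenient.

\begin{lemma}\label{lem:fixed}
For large $p$, the map $\Phi$ has a unique positive fixed point $\kappa$, and $\kappa\in\mathcal B$. For $\chi\in\mathcal B$ we have $\|\chi-\kappa\|\lesssim\|\Phi(\chi)-\chi\|$. The matrices $T$ and $(I-T)^{-1}$ have bounded nonnegative entries.
\end{lemma}

\begin{IEEEproof}
Let $\chi\in\mathcal B$ and $S=\sum_an_a\Sigma_a/\chi_a$. By Lemma~\ref{lem:feature}(iv),
\[
\|\Pi(I-\bar Q(\chi))\|\le\|\Pi S^{1/2}\|\,\|S^{1/2}\bar Q(\chi)\|\to0 .
\]
Hence $\tr\Sigma_a\bar Q(\chi)^2\ge\E\|\Pi\bar Q(\chi)z\|^2\ge\beta_0$, and $\Phi$ maps $\mathcal B$ to itself. The Jacobian $T(\chi)$ of $\Phi$ is given by the formula in \eqref{eq:sigma} with $\chi$ in place of $\kappa$. Its entries are nonnegative, and
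\[
\sum_bT_{ab}(\chi)\chi_b=\Phi_a(\chi)-\lambda-\tr\Sigma_a\bar Q(\chi)^2\le(1-\beta_0)\Phi_a(\chi).
\]
So $\Phi$ is a $(1-\beta_0)$-contraction of $\mathcal B$ for the distance $\max_a|\log(\chi_a/\chi_a')|$. This gives existence and the stability bound. On the whole quadrant the same identity shows that $\Phi$ strictly decreases this distance, which gives uniqueness. The last claim follows from $T\kappa\le(1-\beta_0)\kappa$ entrywise and $\kappa_1\asymp\kappa_2$.
\end{IEEEproof}

In particular $\kappa_a\asymp\Lambda$ and $\gamma_a\asymp\Gamma$.

We may now assume that $\lambda\ge p^{-C_0}$ for a large constant $C_0$. Indeed, for $\lambda\in[0,1]$ and $K\ge\beta_0I$, solving \eqref{eq:kkt} shows that $g(x)$ is $p^C$-Lipschitz in $\lambda$, uniformly in $x$. The same holds for $\bar g(x)$ and $\sigma_a^2$, since $\partial_\lambda\kappa=(I-T)^{-1}\mathbf 1_2$. Raising $\lambda$ to $p^{-C_0}$ thus changes both expectations in the theorem by $O(1/p)$. After this reduction, all random quantities below are bounded by powers of $p$.

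\subsection{Resolvent estimates}

Let $R=(Z^\T Z+\lambda I)^{-1}$ and $Q=(I+ZZ^\T/\lambda)^{-1}=I-ZRZ^\T$. A subscript $-i$ means that sample $i$ is deleted. Put $\hat\kappa_i=\lambda+z_i^\T Q_{-i}z_i=1/R_{ii}$, which is at least $\lambda+\beta_0$ w.o.p. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
Q=Q_{-i}-\frac{Q_{-i}z_iz_i^\T Q_{-i}}{\hat\kappa_i},\qquad \frac{Qz_i}{\lambda}=\frac{Q_{-i}z_i}{\hat\kappa_i}.
\end{equation}

\begin{lemma}\label{lem:res}
The bounds
\begin{equation}\label{eq:apriori}
\begin{gathered}
\|\bar Q^{-1/2}Q^{1/2}\|\prec1,\qquad \|\bar Q^{1/2}Z\|^2\prec\Lambda,\qquad \|\Sigma_a^{1/2}ZR\|\prec s/\sqrt n,\\
\|\Sigma_a^{1/2}\bar Q^{1/2}\|^2+\|\Sigma_a^{1/2}Q^{1/2}\|^2\prec\delta
\end{gathered}
\end{equation}
hold, also after deleting one or two samples. Moreover,
\begin{equation}\label{eq:traces}
\hat\kappa_i-\kappa_b\prec\epsilon,\qquad \tr\Sigma_a\bar Q\Sigma_b(Q_{-i}-\bar Q)\prec\epsilon\delta .
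\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $S_0=\sum_an_a\Sigma_a+I\log^2p$. Apply (P3) to $X_i=S_0^{-1/2}(z_iz_i^\T-\Sigma_b)S_0^{-1/2}$ with $U=v=4/\log^2p$ and $t=1/2$. Here $\tr V\le nU^2$. Adjoining one independent summand $\pm U$ on an extra one-dimensional block ensures that $\tr V/\|V\|\le n+1$. We obtain, w.o.p.,
\begin{equation}\label{eq:sandwich}
\tfrac12S_0\le ZZ^\T+I\log^2p\le\tfrac32S_0 .
\end{equation}
Since $Q^{-1}\ge I+ZZ^\T/\Lambda$ and $\kappa_a\asymp\Lambda$, the first two bounds follow. The last bound then follows from $\gamma_a\Sigma_a\le\bar Q^{-1}$ and $\|\Sigma_a\|\prec\epsilon^2$. For the third, \eqref{eq:sandwich} and $Z^\T Z\ge\beta_0I$ give
\[
n\|\Sigma_a^{1/2}ZR\|^2\lesssim\|Z^\T ZR\|^2+\|ZR\|^2\log^2p\prec1 .
\]
Also $\|Z\|^2\prec n/p$ by \eqref{eq:sandwich}, so $\sqrt n\,\|\Sigma_a^{1/2}\|\|Z\|\|R\|\prec\Gamma/p$. The smaller of $1$ and $\Gamma/p$ is of order $s$. The same proof applies after deleting samples.

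By Lemma~\ref{lem:feature}(i), (iii) and \eqref{eq:sm}, $\hat\kappa_i=\lambda+\tr\Sigma_bQ+O_\prec(\epsilon)$. Let $\hat\chi$ be the point of $\mathcal B$ nearest to $(\lambda+\tr\Sigma_aQ)_{a=1,2}$. Since $\hat\kappa_i\ge\lambda+\beta_0$ and $\tr\Sigma_aQ\le1$, this projection moves the point by $O_\prec(\epsilon)$. In particular $\hat\kappa_i-\hat\chi_b\prec\epsilon$.

For $\chi\in\mathcal B$ and a trace class operator $A$, the resolvent identity and \eqref{eq:sm} give
\[
\tr A(\bar Q(\chi)-Q)=\sum_i\left(\frac{z_i^\T\bar Q(\chi)AQ_{-i}z_i}{\hat\kappa_i}-\frac{\tr\Sigma_b\bar Q(\chi)AQ}{\chi_b}\right).
\]
Take $A=\Sigma_a$ and $j=1$, or $A=\Sigma_a\bar Q\Sigma_{a'}$ and $j=2$. As $\bar Q(\chi)\le C\bar Q$, \eqref{eq:apriori} gives $\|\bar Q(\chi)AQ_{-i}\|\prec\delta^j$. By Lemma~\ref{lem:feature}(iii) and \eqref{eq:sm}, the two numerators are $O_\prec(\delta^j)$ and differ by $O_\prec(\epsilon\delta^j)$. They are $p^C$-Lipschitz in $\chi$, so a polynomial net makes this uniform on $\mathcal B$. Hence, for any possibly random $\chi\in\mathcal B$ with $\max_i|\hat\kappa_i-\chi_b|\prec\epsilon$,
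\[
\tr A(\bar Q(\chi)-Q)\prec\Gamma\epsilon\delta^j\le\epsilon\delta^{j-1}.
\]
With $j=1$ and $\chi=\hat\chi$ this gives $\|\Phi(\hat\chi)-\hat\chi\|\prec\epsilon$. Lemma~\ref{lem:fixed} then yields the first part of \eqref{eq:traces}. We may now take $j=2$ and $\chi=\kappa$. This gives the second part, since replacing $Q$ by $Q_{-i}$ costs $O_\prec(\delta^2)$.
\end{IEEEproof}

\subsection{The bias and the class means}

Let $J\in\mathbb{R}^{n\times2}$ be the matrix of class indicators and let $\ell=(-1,1)^\T$. For $\rho\in\mathbb{R}^2$ and $t\in\mathbb{R}$ define
\[
\alpha(\rho,t)=R(J\rho-tZ^\T d),\qquad w(\rho,t)=td+Z\alpha(\rho,t)=tQd+ZRJ\rho .
\]
The LS-SVM solution has this form. Indeed, put $\hat t=\sum_{i\in\cC_2}\alpha_i$ and $\hat\rho_a=\ell_a-w^\T m_a-w_0$. Then \eqref{eq:kkt} gives $w=\hat td+Z\alpha$ and $Z^\T w+\lambda\alpha=J\hat\rho$, so $\alpha=\alpha(\hat\rho,\hat t)$. For $x\in\cC_a$,
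\begin{equation}\label{eq:gform}
g(x)=\ell_a-\hat\rho_a+w(\hat\rho,\hat t)^\T z,
\end{equation}
and $(\hat\rho,\hat t)$ solves the three linear equations
\begin{equation}\label{eq:three}
J^\T\alpha(\rho,t)=t\ell,\qquad \ell^\T\rho+d^\T w(\rho,t)=2 .
\end{equation}

We first study deterministic parameters. Let $\varsigma=(1+\Gamma\fD)^{-1/2}$, so that $\varsigma^2\Gamma\fD\le\min(1,\Gamma\|d\|^2)\prec s$. Fix $(\rho,t)$ with $\|\rho\|\lesssim1$ and $|t|\lesssim\varsigma\Gamma$. Write $\alpha=\alpha(\rho,t)$, $w=w(\rho,t)$ and $\bar w=t\bar Qd$. Then $t^2\fD\prec\Gamma s$, and \eqref{eq:apriori} gives
\begin{equation}\label{eq:wsize}
\|\Sigma_a^{1/2}w\|+\|\Sigma_a^{1/2}\bar w\|\prec s,
\end{equation}
also after deleting one or two samples. Put $e_i=\rho_b-w_{-i}^\T z_i$, so that $e_i\prec1$ by Lemma~\ref{lem:feature}(ii). From $Q^{-1}w=td+ZJ\rho/\lambda$ and $\lambda\alpha_i=\rho_b-w^\T z_i$ we get
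\begin{equation}\label{eq:loo}
w-w_{-i}=\alpha_iQ_{-i}z_i,\qquad \alpha_i=\frac{e_i}{\hat\kappa_i},\qquad \|\Sigma_a^{1/2}(w-w_{-i})\|\prec\frac{\sqrt\delta}{\Lambda}\lesssim\frac{s}{\sqrt n}.
\end{equation}

Let $\E^{(i)}$ denote the expectation over $x_i$ alone. Since $\bar Q^{-1}(w-\bar w)=\sum_i(\alpha_iz_i+\Sigma_bw/\kappa_b)$, we can write
\begin{equation}\label{eq:master}
w-\bar w=\bar Q\Big(\sum_i\zeta_i+\zeta_0\Big),\qquad \zeta_i=\frac{e_iz_i+\Sigma_bw_{-i}}{\kappa_b},\qquad \E^{(i)}\zeta_i=0,
\end{equation}
where the sum runs over $1\le i\le n$ and
\[
\zeta_0=\sum_i\Big(\frac1{\hat\kappa_i}-\frac1{\kappa_b}\Big)e_iz_i+\sum_i\frac{\alpha_i}{\kappa_b}\Sigma_bQ_{-i}z_i .
\]
Bound the first sum through $\|\bar Q^{1/2}Z\|$ and the second term by term. By Lemma~\ref{lem:res},
\begin{equation}\label{eq:rem}
\|\bar Q^{1/2}\zeta_0\|\prec\frac{\epsilon\sqrt{\Lambda n}}{\Lambda^2}+\frac{n\delta}{\Lambda^2}\lesssim\epsilon s\sqrt\Gamma .
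\end{equation}

Suppose that $\E^{(i)}X_i=\E^{(i)}X_i^{j}=0$ and that $X_i^j$ does not depend on $x_j$. Expanding the square shows that
\begin{equation}\label{eq:orth}
\E\Big(\sum_iX_i\Big)^2=\sum_i\E X_i^2+\sum_{i\ne j}\E(X_i-X_i^j)(X_j-X_j^i).
\end{equation}
We use this twice, with $X_i^j$ obtained from $X_i$ by deleting sample $j$. First take $X_i=w_{-i}^\T z_i$. Then $X_i\prec s$ and $X_i-X_i^j\prec s/\sqrt n$, so the sum over a class is $O_2(s\sqrt n)$. By \eqref{eq:loo} and \eqref{eq:traces},
\begin{equation}\label{eq:sumalpha}
\Gamma^{-1}\big((J^\T\alpha)_a-\gamma_a\rho_a\big)=O_2\big(s/\sqrt n+\epsilon/\Lambda\big)=O_2(\epsilon s).
\end{equation}
Next take $X_i=h^\T\bar Q\zeta_i$, with $h$ deterministic and $\|\bar Q^{1/2}h\|=1$. Then $X_i\prec\sqrt\delta/\Lambda$ and $X_i-X_i^j\prec\sqrt{\delta/n}/\Lambda$. The sum is thus $O_2(\sqrt{n\delta}/\Lambda)$. With \eqref{eq:rem} we obtain $h^\T(w-\bar w)=O_2(\epsilon\sqrt{\Gamma s})$. Taking $h$ proportional to $d$ and to $\Sigma_a\bar w$ gives
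\begin{equation}\label{eq:linear}
\varsigma\,(d^\T w-t\fD)=O_2(\epsilon s),\qquad \bar w^\T\Sigma_a(w-\bar w)=O_2(\epsilon s^2).
\end{equation}

Return to \eqref{eq:three}. Multiply its first two equations by $1/\Gamma$ and the third by $\varsigma$, and take $(\rho,t/(\varsigma\Gamma))$ as the unknown. Apply \eqref{eq:sumalpha} and \eqref{eq:linear} to the three basis vectors. The matrix of the system is then
\[
\begin{pmatrix}{\rm diag}(\gamma_a/\Gamma)&-\varsigma\ell\\ \varsigma\ell^\T&1-\varsigma^2\end{pmatrix}+O_2(\epsilon s).
\]
The deterministic part has a bounded inverse, because $\gamma_a\asymp\Gamma$ and its Schur complement $1-\varsigma^2+\varsigma^2\sum_a\Gamma/\gamma_a$ is bounded below. The corresponding solution is $t=\theta$, $\rho_a=\ell_a\theta/\gamma_a$. \emph{From now on $(\rho,t)$ takes this value.} With probability tending to one, the random solution differs from it by at most $p^\eta\epsilon s$ in the rescaled unknown. By \eqref{eq:gbar}, \eqref{eq:gform}, \eqref{eq:wsize} and linearity, for each $\eta>0$, with probability tending to one,
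\begin{equation}\label{eq:reduce}
\E_a\Big|\frac{g(x)-\bar g(x)}{s}-D\Big|\le p^\eta\epsilon,\qquad\text{where}\quad D=\frac{(w-\bar w)^\T z}{s}.
\end{equation}

\subsection{Normal approximation}

Fix the class $a$ of the test point. Functions of $D$ below may also depend on $x$, and primes denote derivatives in $D$. By Lemma~\ref{lem:feature}(ii), \eqref{eq:wsize} and \eqref{eq:loo},
\[
D\prec1,\qquad D-D_{-i}=\alpha_iz_i^\T Q_{-i}z/s\prec n^{-1/2}.
\]

\emph{Concentration over the training set.} Let $F'(0)$ and $F''$ be bounded, and put $h=\E_a[F'(D_{-i})z]$. Taylor's formula gives
\[
\E_aF(D)-\E_aF(D_{-i})=\alpha_iz_i^\T Q_{-i}h/s+O_\prec(1/n).
\]
The vector $h$ is independent of $x_i$. By the Cauchy--Schwarz inequality,
\[
\|\Sigma_b^{1/2}Q_{-i}h\|\le\|\Sigma_b^{1/2}Q_{-i}\Sigma_a^{1/2}\|\,\big(\E_aF'(D_{-i})^2\big)^{1/2}\prec\delta .
\]
So the first term is $O_\prec(\delta/(\Lambda s))=O_\prec(1/n)$ as well. The Efron--Stein inequality yields
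\begin{equation}\label{eq:es}
\E_aF(D)-\E F(D)=O_2(n^{-1/2}).
\end{equation}
Let $\hat\sigma_a^2=\E\|\Sigma_a^{1/2}(w-\bar w)\|^2=s^2\E D^2$, and note that $\cR_a=\rho_a^2+\bar w^\T\Sigma_a\bar w$. Use \eqref{eq:es} with $F(D)=D^2$, for either class, together with \eqref{eq:loo} and \eqref{eq:linear}. This gives
\begin{equation}\label{eq:e2}
\E^{(i)}e_i^2=\rho_b^2+w_{-i}^\T\Sigma_bw_{-i}=\cR_b+\hat\sigma_b^2+O_2(\epsilon).
\end{equation}

\emph{Stein's identity.} Put $X_i=z^\T\bar Q\zeta_i/s$. By \eqref{eq:master} and \eqref{eq:rem}, $D=\sum_iX_i+O_\prec(\epsilon)$. We have $z^\T\bar Qz_i\prec\sqrt\delta$, $z_i^\T Q_{-i}z\prec\sqrt\delta$ and $z^\T\bar Q\Sigma_bw_{-i}\prec\delta$. Hence $X_i\prec n^{-1/2}$, and by \eqref{eq:traces},
\[
\kappa_b^2s^2\,\E^{(i)}[X_i(D-D_{-i})]=z^\T\bar QN_iQ_{-i}z+O_\prec(\epsilon\delta),\qquad N_i=\E^{(i)}[e_i^2z_iz_i^\T].
\]
H\"older's inequality and Lemma~\ref{lem:feature}(ii), applied to the bilinear form of $\bar QN_iQ_{-i}$, show that $\|\bar QN_iQ_{-i}\|\prec\delta$. Also $\|Q_{-i}\Sigma_a\bar Q\|\prec\delta$. Apply Lemma~\ref{lem:feature}(iii) first to $z$, then to $z_i$, and finally use \eqref{eq:traces}:
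\begin{align*}
z^\T\bar QN_iQ_{-i}z&=\E^{(i)}\big[e_i^2\,z_i^\T Q_{-i}\Sigma_a\bar Qz_i\big]+O_\prec(\epsilon\delta)\\
&=\E^{(i)}[e_i^2]\,\tr\Sigma_a\bar Q\Sigma_b\bar Q+O_\prec(\epsilon\delta).
\end{align*}
The last trace is $O_\prec(\delta)$, and $\delta/(\Lambda^2s^2)\lesssim1/n$. With \eqref{eq:e2} we conclude that
\[
\E^{(i)}[X_i(D-D_{-i})]=\frac{T_{ab}(\cR_b+\hat\sigma_b^2)}{n_bs^2}+O_2(\epsilon/n),
\]
where the main term is $O_\prec(1/n)$.

Now let $F(0)$, $F'$ and $F''$ be bounded. Since $\E[X_iF(D_{-i})]=0$,
\[
\E[X_iF(D)]=\E\big[F'(D_{-i})\,\E^{(i)}[X_i(D-D_{-i})]\big]+O_\prec(n^{-3/2}).
\]
Insert the previous display, replace $F'(D_{-i})$ by $F'(D)$, and sum over $i$:
\[
\E[DF(D)]=s^{-2}\sum_bT_{ab}(\cR_b+\hat\sigma_b^2)\,\E F'(D)+O_\prec(\epsilon).
\]
The choice $F(D)=D$ shows that $(\hat\sigma_1^2,\hat\sigma_2^2)$ solves \eqref{eq:sigma} up to $O_\prec(\epsilon s^2)$. By Lemma~\ref{lem:fixed}, $\hat\sigma_a^2-\sigma_a^2\prec\epsilon s^2$. Therefore
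\begin{equation}\label{eq:stein}
\E[DF(D)]-\frac{\sigma_a^2}{s^2}\E F'(D)\prec\epsilon .
\end{equation}

\emph{Conclusion.} Let $\psi(D)=\Psi(x,\bar g(x)/s+D)$. For $\upsilon\in(0,1)$ put
\[
F_\upsilon(D)=\E_G\,\psi'\big(\sqrt\upsilon D+\sqrt{1-\upsilon}\,\sigma_aG/s\big),
\]
which is bounded by $1$ along with its first two derivatives. Gaussian integration by parts gives
\[
\frac{d}{d\upsilon}\E\,\psi\big(\sqrt\upsilon D+\sqrt{1-\upsilon}\,\sigma_aG/s\big)=\frac1{2\sqrt\upsilon}\Big(\E[DF_\upsilon(D)]-\frac{\sigma_a^2}{s^2}\E F_\upsilon'(D)\Big).
\]
Integrating and using \eqref{eq:stein}, we get $\E\psi(D)-\E\psi(\sigma_aG/s)\prec\epsilon$. Together with \eqref{eq:es} and \eqref{eq:reduce}, this proves Theorem~\ref{thm:law}.

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We keep the notation of Appendix~\ref{app:law}. The hypothesis now reads $p^{-1}=o(\sqrt\delta)$. For Gaussian classes, the bounds \eqref{eq:geom} hold in every $L^j$ without the factor $p^\eta$.

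\subsection{A finite dimensional feature map}

For $x\in\cC_a$ let $u_0=(x-\mu_a)/\sqrt p$. Evaluate $A_l$ and its derivative $A_l'$ at $\tau/2$, so that $\|A_0'\|^2=f_2$, $\|A_1\|^2=f_1$ and $\|A_2\|^2=2f_2$. Define
\[
\tilde\varphi=\big[A_0+(\|u_0\|^2-\tau/2)A_0'\big]\oplus\big[A_1\otimes u\big]\oplus\big[A_2\otimes C_a/p\big].
\]
We claim that, in both classes,
\begin{equation}\label{eq:close}
\|h^\T(\varphi-\tilde\varphi)\|_{L^2}\lesssim\|h\|/p\qquad\text{for all }h.
\end{equation}
The kernel of the components $l\ge4$ is the remainder of the third order Taylor expansion of $f(r+r'-2u^\T u')$ in $u^\T u'$. It is bounded by $1$ and is $O((u^\T u')^4)$ w.o.p. Its $L^2$ norm is thus $O(p^{-2})$, and \eqref{eq:hs} applies. For $l\le3$, Taylor's formula on the event $r\in[\tau/4,\tau]$ gives
\[
\big\|\varphi_l-(A_l+(r-\tau/2)A_l')\otimes u^{\otimes l}\big\|_{L^2}\lesssim1/p .
\]
Also $\|r-\|u_0\|^2\|_{L^2}\lesssim1/p$. Let $U$ be a tensor of unit Euclidean norm. Since $\|C_a\|_{\rm HS}\lesssim\sqrt p$, Wick's formula gives, in $L^4$,
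\[
\langle U,u\rangle=O(\epsilon),\qquad\langle U,u^{\otimes2}\rangle=O(\epsilon),\qquad\langle U,u^{\otimes2}-C_a/p\rangle=O(\epsilon^2),\qquad\langle U,u^{\otimes3}\rangle=O(\epsilon^2).
\]
As $r-\tau/2=O(\epsilon)$ in $L^4$, every term absent from $\tilde\varphi$ satisfies \eqref{eq:close}. This proves the claim.

Let $\tilde z$, $\tilde d$, $\tilde\Sigma_a$ and $\tilde Q(\chi)$ be built from $\tilde\varphi$ as $z$, $d$, $\Sigma_a$ and $\bar Q(\chi)$ were built from $\varphi$. In orthonormal coordinates on the three blocks,
\begin{equation}\label{eq:blocks}
\tilde d=\sqrt{f_2}\,\frac{\tr\Delta}{p}\oplus\sqrt{f_1}\,\frac{\mu}{\sqrt p}\oplus\sqrt{2f_2}\,\frac{\Delta}{p},\qquad
\tilde\Sigma_a=\frac{2f_2\tr C_a^2}{p^2}\oplus\frac{f_1C_a}{p}\oplus0 .
\end{equation}
By \eqref{eq:close}, $\|d-\tilde d\|\lesssim1/p$ and $\|h^\T(z-\tilde z)\|_{L^2}\lesssim\|h\|/p$. The square roots of $h^\T\bar Q(\chi)^{-1}h$ and $h^\T\tilde Q(\chi)^{-1}h$ are both at least $\|h\|$, and they differ by $O(\sqrt\Gamma\|h\|/p)=o(\|h\|)$. Hence, uniformly on $\mathcal B$,
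\begin{equation}\label{eq:loewner}
(1-o(1))\,\tilde Q(\chi)\le\bar Q(\chi)\le(1+o(1))\,\tilde Q(\chi).
\end{equation}

\subsection{Comparison of the parameters}

The operator $I-\tilde Q(\chi)$ lies between $0$ and $I$ and has rank at most $p+1$. So \eqref{eq:close} implies $\tr(\Sigma_a-\tilde\Sigma_a)(I-\tilde Q(\chi))\to0$. Moreover $\tr\Sigma_a=1-f(\tau)+o(1)$ and $\tr\tilde\Sigma_a=-\tau f'(\tau)+o(1)$. With \eqref{eq:loewner},
\[
\Phi_a(\chi)=\lambda+\beta+\tr\tilde\Sigma_a\tilde Q(\chi)+o(1).
\]
The first block contributes $O(1/p)$ to this trace. Thus $\Phi$ is uniformly within $o(1)$ of the map defining \eqref{eq:fixed2}. With $\beta_0\le\beta$, the contraction argument of Lemma~\ref{lem:fixed} applies to that map too. It has a unique positive fixed point $\tilde\kappa\in\mathcal B$, and $(I-\tilde T)^{-1}$ is bounded. By stability, $\kappa-\tilde\kappa\to0$. So \eqref{eq:loewner} also holds between $\bar Q$ and $\tilde Q:=\tilde Q(\tilde\kappa)$.

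On the three blocks $\tilde Q=q\oplus M\oplus I$, whence $\tilde d^\T\tilde Q\tilde d=\tilde\fD\lesssim1/p$. Consequently
\[
\|\tilde\Sigma_a^{1/2}\tilde Q^{1/2}\|^2\lesssim\delta,\qquad \tilde\theta\lesssim\Gamma,\qquad \tilde\theta\tilde\fD\lesssim s,\qquad \tilde\theta\,\tilde\fD^{1/2}\lesssim\Gamma\sqrt\delta .
\]
From \eqref{eq:loewner} and $\|d-\tilde d\|=o(\sqrt\delta)$ we get
\[
\fD-\tilde\fD=o(\tilde\fD+\delta),\qquad \|\tilde Q^{-1/2}(\bar Qd-\tilde Q\tilde d)\|=o(\tilde\fD^{1/2}+\sqrt\delta).
\]
Since $\gamma_a^{-1}-\tilde\gamma_a^{-1}=o(1/n)$, the first estimate gives $\tilde\theta/\theta=1+o(s)$ and $\theta/\gamma_a-\tilde\theta/\tilde\gamma_a=o(s)$. The second, with \eqref{eq:gbar} and \eqref{eq:close}, then gives
\begin{equation}\label{eq:gbar2}
\big\|\bar g(x)-{\rm E}_a-\tilde\theta\,\tilde d^\T\tilde Q\tilde z\big\|_{L^2(\cC_a)}=o(s).
\end{equation}
By \eqref{eq:blocks}, the variance of $\tilde\theta\,\tilde d^\T\tilde Q\tilde z$ is $\tilde\theta^2V_a'\lesssim s^2$, where $V_a'$ is the sum of the first two terms of $V_a$.

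For independent $z,z'$ from classes $a,b$, we have $\tr\Sigma_a\bar Q\Sigma_b\bar Q=\E(z^\T\bar Qz')^2$. By \eqref{eq:close} and \eqref{eq:loewner},
\[
\|z^\T\bar Qz'-\tilde z^\T\tilde Q\tilde z'\|_{L^2}=o(\sqrt\delta),\qquad \|\tilde z^\T\tilde Q\tilde z'\|_{L^2}\lesssim\sqrt\delta .
\]
The first block contributes $O(\delta^2)$ to $\E(\tilde z^\T\tilde Q\tilde z')^2$. By \eqref{eq:scales}, $\tilde T=O(s^2)$ and $T-\tilde T=o(s^2)$. Also $\cR_b=\tilde\theta^2(\tilde\gamma_b^{-2}+V_b')+o(1)$. Therefore \eqref{eq:sigma} shows that the numbers $S_a=\tilde\theta^2V_a'+\sigma_a^2$ satisfy
\[
S_a=\tilde\theta^2\Big(V_a'+\sum_b\tilde T_{ab}\tilde\gamma_b^{-2}\Big)+\sum_b\tilde T_{ab}S_b+o(s^2).
\]
The bracket equals $V_a$, so $S_a=\Var_a+o(s^2)$. In particular $\Var_a\lesssim s^2$.

\subsection{Normality}

Consider a centered polynomial of degree two in a standard Gaussian vector. In suitable coordinates it reads $\sum_j(o_jG_j+\varepsilon_j(G_j^2-1))$, and its characteristic function at $t$ is
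\begin{equation}\label{eq:cf}
\prod_j(1-2{\rm i}t\varepsilon_j)^{-1/2}\exp\Big(-{\rm i}t\varepsilon_j-\frac{t^2o_j^2}{2(1-2{\rm i}t\varepsilon_j)}\Big).
\end{equation}
If the variance $S=\sum_j(o_j^2+2\varepsilon_j^2)$ is bounded and $\max_j|\varepsilon_j|\to0$, this equals $e^{-t^2S/2}+o(1)$. This applies to $\tilde\theta\,\tilde d^\T\tilde Q\tilde z/s$, because its quadratic part is a multiple of $C_a$ and $\|C_a\|/\|C_a\|_{\rm HS}=O(\epsilon)$. By \eqref{eq:gbar2}, $(\bar g(x)+\sigma_aG-{\rm E}_a)/s$ is thus asymptotically $\mathcal N(0,\Var_a/s^2)$. Along any subsequence on which $\Var_a/s^2$ converges, apply Theorem~\ref{thm:law} to a countable convergence-determining family of smooth test functions, translated by ${\rm E}_a/s$. This proves Theorem~\ref{thm:gauss}.

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Here $\tau=2$ and $s\asymp1$. Put $\Gamma_*=n/\kappa_*\asymp\Gamma$ and $\vartheta_l=l!\,a_l\Gamma_*p^{-l}$. Then $\vartheta_k=\vartheta$, while $\vartheta_l\to\infty$ for $l<k$ and $\vartheta_l\to0$ for $l>k$. We show that $W\to W^{(a)}$ in law, that $T_{ab}\to\bar c_b\bar T$, and that $\bar g(x)-P^*(W)\to0$ in $L^2$ of both classes. By \eqref{eq:sigma} these facts give $\sigma_a^2\to\sigma^2$, and the result follows from Theorem~\ref{thm:law}.

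\subsection{The likelihood ratio}

Write $x=\mu_a+C_a^{1/2}X$ with $X\sim\mathcal N(0,I_p)$. By \eqref{eq:cf}, $W(X)\to\mathcal N(0,I_2)$ in law. In class $\cC_2$ we have $W(x)-W(X)\to v$ in $L^2$. Expanding $C_2^{-1}$ and $\log\det C_2$ to second order in $B$ shows that the likelihood ratio $\mathcal L$ of $\cC_2$ to $\cC_1$ satisfies
\begin{equation}\label{eq:lr}
\log\mathcal L=v^\T W-\|v\|^2/2+o(1)\qquad\text{in }L^2(\cC_1).
\end{equation}
Both $\log\mathcal L$ and the coordinates of $W$ are polynomials of degree at most two, bounded in $L^2$, whose quadratic parts have vanishing operator norm. Under $\cC_1$, their exponential moments of any fixed order are therefore bounded for large $p$. This provides the uniform integrability needed below.

\subsection{The spectrum}

Let $X^{\diamond l}$ be the projection of $X^{\otimes l}$ on the $l$-th Wiener chaos. Its covariance is $l!$ times the identity on symmetric tensors, and $\E\|X^{\otimes l}-X^{\diamond l}\|^2=O(p^{l-1})$. In both classes $r\to1$ and $\|x-X\|^2/p\to0$. So for each fixed $l$,
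\[
\varphi_l(x)-p^{-l/2}A_l(1)\otimes X^{\diamond l}\to0\quad\text{in }L^2,\qquad \|A_l(1)\|^2=a_l .
\]
Since $\|\varphi\|^2=1=\sum_la_l$, the components $l>l_p$ tend to zero in $L^2$ if $l_p\to\infty$ slowly enough. Thus $\Sigma_1$ and $\Sigma_2$ are within $o(1)$, in trace norm, of one operator whose nonzero eigenvalues are $l!\,a_lp^{-l}$ with multiplicity $\binom{p+l-1}{l}$, for $1\le l\le l_p$.

Let $\chi_a=\kappa_*+o(1)$ and $\Sigma^\circ=\Gamma_*^{-1}\sum_an_a\Sigma_a/\chi_a$. Then $\bar Q(\chi)=(I+\Gamma_*\Sigma^\circ)^{-1}$, and $\Sigma^\circ-\Sigma_a\to0$ in trace norm. Since $\Gamma_*\|\bar Q(\chi)\Sigma_a\bar Q(\chi)\|\lesssim1$, we may replace $\Sigma_a$ and $\Sigma_b$ by $\Sigma^\circ$ in the two traces below. The functions $t/(1+\Gamma_*t)$ and $\Gamma_*t^2/(1+\Gamma_*t)^2$ are $1$-Lipschitz, and the trace norm bounds the $\ell^1$ distance between ordered eigenvalues. Hence
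\[
\tr\Sigma_a\bar Q(\chi)=\sum_{l\ge1}\frac{a_l}{1+\vartheta_l}+o(1),\qquad
\Gamma_*\tr\Sigma_a\bar Q(\chi)\Sigma_b\bar Q(\chi)=\sum_{l\ge1}\frac{a_l\vartheta_l}{(1+\vartheta_l)^2}+o(1).
\]
Take $\beta_0\le\sum_{l>k}a_l$, so that $(\kappa_*,\kappa_*)\in\mathcal B$. The first formula and \eqref{eq:fixed3} give $\Phi_a(\kappa_*,\kappa_*)=\kappa_*+o(1)$. By Lemma~\ref{lem:fixed}, $\kappa_a=\kappa_*+o(1)$. The second formula, at $\chi=\kappa$, then gives $T_{ab}\to\bar c_b\bar T$.

\subsection{Approximate eigenfunctions}

In this subsection $x\in\cC_1$, the indices $i,j$ are fixed, and $l=i+2j$.

\begin{lemma}\label{lem:harm}
There is a harmonic polynomial $Y_{ij}$, homogeneous of degree $l$, such that $Y_{ij}-H_i(W_1)H_j(W_2)\to0$ in all moments. The vector $h_{ij}=\E_1[Y_{ij}\varphi]$ satisfies
\[
\|h_{ij}\|^2\lesssim p^{-l},\qquad \frac{p^l}{l!\,a_l}\,h_{ij}^\T\varphi(x)-Y_{ij}(x)\to0\quad\text{in all moments}.
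\]
\end{lemma}

\begin{IEEEproof}
Let $\mathsf N=x^\T\nabla-\nabla^2$, whose eigenspace for the eigenvalue $l$ is the $l$-th Wiener chaos. The polynomials $W_1$ and $W_2$ are harmonic and homogeneous of degrees $1$ and $2$. In all moments, $\|\nabla W_1\|^2=1$, $\|\nabla W_2\|^2\to2$ and $\nabla W_1^\T\nabla W_2\to0$. Let $F=H_i(W_1)H_j(W_2)$. The chain rule and the equation $tH_i'-H_i''=iH_i$ give $\mathsf NF-lF\to0$ and $\nabla^2F=O(1)$ in $L^2$. So $F$ is within $o(1)$ of its projection $F_l$ on the $l$-th chaos, and $\|\nabla^2F_l\|_{L^2}=O(1)$.

In Gaussian space, $\nabla^2(\nabla^2)^*-(\nabla^2)^*\nabla^2=2p+4\mathsf N$. The nonzero singular values of $\nabla^2$ on a chaos are therefore at least $\sqrt{2p}$. Hence $F_l$ is within $O(\epsilon)$ of a harmonic element $Y_{ij}$ of the same chaos. Then $x^\T\nabla Y_{ij}=\mathsf NY_{ij}=lY_{ij}$, so $Y_{ij}$ is homogeneous. By (P2) the convergence holds in all moments.

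Complete the square and use the mean value property, as in the classical Hecke--Bochner identity. This gives
\[
h_{ij}^\T\varphi(x)=Y_{ij}(x)\int\Big(1+\frac{2\omega}{p}\Big)^{-p/2}\Big(\frac{2\omega}{p+2\omega}\Big)^l\exp\Big(-\frac{\omega\|x\|^2}{p+2\omega}\Big)\nu(d\omega).
\]
For $p\ge2l$, the integrand multiplied by $p^l$ is at most $(2l)^l$, with $0^0=1$. It tends to $(2\omega)^le^{-2\omega}$ when $\|x\|^2/p\to1$, and this limit has integral $l!\,a_l$. Both claims follow, the first because $\|h_{ij}\|^2=\E_1[Y_{ij}\,h_{ij}^\T\varphi]$.
\end{IEEEproof}

\subsection{Identification of the limit}

Define $g_*=h_*^\T\varphi$, where
\[
h_*=\Gamma_*\sum_{i+2j\le k}\frac{P^*_{ij}}{\vartheta_{i+2j}}\,h_{ij}.
\]
By Lemma~\ref{lem:harm} and the moment bounds on $\mathcal L$, $g_*-P^*(W)\to0$ in $L^2$ of both classes. It remains to compare $g_*$ with $\bar g$.

Let $c_a'=\gamma_a/\Gamma_*\to\bar c_a$. To a pair $(h,h_0)$ associate the function $F=h^\T\varphi+h_0$ and the squared Hilbert norm $\|h\|^2/\Gamma_*+\sum_ac_a'\E_aF^2$. By the normal equations of \eqref{eq:pop}, the distance from $\bar g$ to $g_*$ in this norm is the supremum, over the unit ball, of
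\begin{equation}\label{eq:defect}
\sum_ac_a'\,\E_a[(\ell_a-g_*)F]-h_*^\T h/\Gamma_* .
\end{equation}
By \eqref{eq:lr}, the first term equals $\E_1[\varrho(W)F]+o(1)$, uniformly on the unit ball, where
\[
\varrho(W)=\bar c_1\big(-1-P^*(W)\big)+\bar c_2\big(1-P^*(W)\big)e^{v^\T W-\|v\|^2/2}.
\]
Expand $\varrho=\sum_{i,j}\varrho_{ij}H_i(W_1)H_j(W_2)$ in $L^2(\mathcal N(0,I_2))$. The optimality conditions for $P^*$ say that $\varrho_{ij}=0$ for $i+2j<k$, and that $\varrho_{ij}=P^*_{ij}/\bar\vartheta$ for $i+2j=k$.

Truncate this expansion at $i+2j\le l_0$, for a fixed $l_0\ge k$. As $p\to\infty$, the $L^2(\cC_1)$ norm of the discarded part converges to its norm in $L^2(\mathcal N(0,I_2))$, which is arbitrarily small for large $l_0$. In the remaining terms replace $H_iH_j$ by $Y_{ij}$, which is centered when $l\ge1$. Up to these errors, \eqref{eq:defect} equals
\[
\sum_{l=i+2j\le l_0}\Big(\varrho_{ij}-\frac{P^*_{ij}}{\vartheta_l}\Big)h_{ij}^\T h,\qquad\text{with }P^*_{ij}=0\text{ for }l>k .
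\]
By Lemma~\ref{lem:harm}, $|h_{ij}^\T h|\lesssim\vartheta_l^{1/2}$ on the unit ball. The terms with $l<k$ are thus $O(\vartheta_l^{-1/2})$ and those with $l>k$ are $O(\vartheta_l^{1/2})$, so all of them vanish in the limit. For $l=k$, the factor $h_{ij}^\T h=\E_1[Y_{ij}F]$ is bounded and its coefficient tends to zero. Hence $\bar g-g_*\to0$ in $L^2$ of both classes, which proves Theorem~\ref{thm:poly}.

\end{document}
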